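# Untried Actions Come for Free: Minimax Bandit Regret for the Stochastic Shortest Path with Unknown Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic shortest path problem with adversarial costs, the cost function is fixed for a whole episode, and an episode may return to the same state many times. We ask how much a learner with bandit feedback then loses by not seeing the costs of the actions it did not try. With unknown transition and sufficiently many episodes, it loses nothing beyond logarithmic factors.

We give an algorithm with regret $\tilde O(\sqrt{SDT_\star K}+D\sqrt{SAK})$, with high probability against an adaptive adversary. Here $S$, $A$ and $K$ count states, actions and episodes, $D$ is the diameter, and $T_\star$ is the expected hitting time of the optimal policy. A matching lower bound holds even if the learner sees the cost of every action at every state it visits.

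The best previous bound was $\tilde O(\sqrt{S^3A^2DT_\star K})$ (Chen and Luo, 2021). Ours is also smaller, by a factor $\sqrt{\min\{A,T_\star/D\}}$, than the rate $\sqrt{SADT_\star K}$ usually quoted as the lower bound.

## 1 Introduction

*Table 1. Leading terms of the regret with bandit feedback and unknown transition, omitting logarithms.*

| | Costs | Regret |
|---|---|---|
| Chen and Luo (2021) | adversarial | $\sqrt{S^3A^2DT_\star K}$ |
| Chen et al. (2022) | adversarial | $\sqrt{T_{\max}^5S^2AK}$ |
| Chen and Luo (2021) | i.i.d. across episodes | $\sqrt{SADT_\star K}+DS\sqrt{AK}$ |
| **Theorem 1** | adversarial | $\sqrt{SDT_\star K}+D\sqrt{SAK}$ |
| **Theorem 2** (lower bound) | i.i.d., untried actions revealed | $\sqrt{SDT_\star K}+D\sqrt{SAK}$ |

In the stochastic shortest path (SSP) problem, a learner repeatedly steers a Markov decision process (MDP) to a goal state and pays for each step. We work in the hardest model of Chen and Luo (2021). The transition is unknown, an adversary picks a new cost function for each episode, and the learner is told only the costs of the pairs it played, after the episode is over.

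Chen and Luo stress that costs in this model persist throughout an episode. This is a source of difficulty: one unlucky cost may be paid $T_\star$ times. But persistence can also help. A learner that returns to a state can try another action there and obtain a second entry of the same cost function. Long episodes should thus supply their own side observations. Existing bounds show no such effect, since they all multiply the hitting time by $A$.

This suggests a question with no counterpart in loop-free MDPs: *do revisits make up for not seeing the costs of untried actions?* Our results are as follows (see Table 1).

- (Section 4) We obtain regret $\tilde O(\sqrt{SDT_\star K}+D\sqrt{SAK})$ with high probability against an adaptive adversary. The number of actions appears only in the term that is already needed to learn the transition.
- (Section 5) This rate is optimal even when all actions at visited states are observed and the cost functions are i.i.d. In particular, when $T_\star\le AD$, adversarial costs with bandit feedback are no harder than known unit costs.

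The upper bound requires $K$ to exceed a polynomial in the other parameters. We do not optimize its degree, which is much larger than in Chen and Luo (2021).

**Technical contributions.** There are three main ingredients.

1. For a stationary policy, the part of $\mathbb E[N(s,a)^2]$ caused by repeated visits carries an extra factor $\pi(a|s)$. A regularizer with separate learning rates for pairs and states converts this factor into a saving of $A$.
2. The learner abandons its policy at a small random rate that increases with its estimated cost-to-go. The resulting savings cancel the variance of both the cost and the transition estimates. This keeps $T_\star$ out of the term that contains $A$.
3. A moving average of past costs serves as a control variate. Summation by parts shows that the bias from not knowing the importance weights is then of second order, even against an adaptive adversary.

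**Related work.** Rosenberg and Mansour (2021) introduced adversarial SSP. For known transition and bandit feedback, Chen et al. (2021) proved upper and lower bounds of order $\sqrt{SADT_\star K}$. Chen and Luo (2021) and Johnson et al. (2025) quote that lower bound without restricting $A$. Its hard instance has $A=O(1)$, where it agrees with our result, but Theorem 1 shows that it does not extend to large $A$. Theorem 1 also rules out the $\Omega(\sqrt{SADT_\star K})$ bound that Chen and Luo conjectured for adversarial costs. If costs are instead redrawn at every visit and observed at once, no polynomial dependence on $T_\star$ is needed (Cohen et al., 2021; Tarbouriech et al., 2021).

For loop-free MDPs and oblivious adversaries, Li and Tsuchiya (2026) and Zhang (2026) recently attained the minimax regret. Applied to the loop-free reduction of SSP, their results give $\tilde O(T_{\max}^{3/2}\sqrt{SAK})$. Like both papers, we feed temporal-difference errors to the online learner. Zhang also computes values under the lower endpoints of the confidence intervals, and Li and Tsuchiya also put barriers on slack variables.

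We borrow several other tools. The layered MDP is the stacked discounted approximation of Chen et al. (2022), and the use of Bernstein-SSP to finish episodes is from Chen and Luo (2021). Our regularizer is modeled on the two-level regularizer of Erez and Koren (2021) for feedback graphs. Past losses appear as control variates in Wei and Luo (2018). The bonuses for the high-probability bound adapt ideas of Lee et al. (2020) and Zimmert and Lattimore (2022).

## 2 Preliminaries

An instance is an MDP $M$ with state set $\mathcal S$ of size $S$, a total of $SA$ state-action pairs, an initial state $s_0$, a goal $g\notin\mathcal S$, and an unknown transition. Before episode $k\in[K]$, the adversary chooses costs $c_k(s,a)\in[0,1]$, possibly depending on all earlier episodes. The learner moves from $s_0$ until it reaches $g$. It then observes $c_k$ on the pairs it played.

**Important concepts.** A stationary policy is proper if it reaches $g$ almost surely from every state. We write $T^\pi(s)$ for its expected hitting time from $s$, and $J_k^\pi(s)$ for its expected cost under $c_k$. The diameter $D=\max_s\min_\pi T^\pi(s)$ is assumed finite.

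**Learning objective.** Let $\pi^\star$ minimize $\sum_kJ_k^\pi(s_0)$ over deterministic proper policies. The regret $R_K$ is the learner's realized total cost minus $\sum_kJ_k^{\pi^\star}(s_0)$. Comparison with the fastest policy shows that this sum is at most $DK$. Put $T_\star=T^{\pi^\star}(s_0)$ and $T_{\max}=\max_sT^{\pi^\star}(s)$.

**Knowledge on key parameters.** As in Chen and Luo (2021), the learner is given $D$ and bounds $T$ and $\bar T$ for $T_\star$ and $T_{\max}$, where $D\le T\le\bar T$. An upper bound on the diameter can replace $D$ throughout. When quoting rates we take $T=T_\star\ge D$.

**Occupancy measure.** We omit the goal column, so a transition $P$ is a substochastic matrix from pairs to states. Functions on states vanish at $g$. A policy $\pi$ induces a state-to-state matrix $P_\pi$ and the matrix $G=\sum_{n\ge0}P_\pi^n$ of expected visits. Its occupancy measure is $q(s,a)=G(s_0,s)\pi(a|s)$.

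For a vector $x$ on pairs, put $\bar x(s)=\sum_ax(s,a)$. Then $\bar q=\mathbf e+qP$, where $\mathbf e$ is the indicator of $s_0$. For a cost function $f$, we write its cost-to-go as
$$(Gf)(s)=\sum_{s',a}G(s,s')\pi(a|s')f(s',a).$$

**Other notations.** $\mathbb E_k$ conditions on $c_k$ and on everything before episode $k$. Products, quotients and inequalities of vectors are entrywise. For a confidence level $\delta\in(0,1)$, let
$$\iota=3\ln(K/\delta),\qquad \epsilon=K^{-1/3},\qquad \theta=K^{-1/48}.$$
The notation $O(\cdot)$ hides absolute constants. We write $a\preceq b$ if $a$ is at most $b$ times a fixed polynomial in $S,A,\bar T,\iota$. For the upper bound we assume
$$K\ge K_0:=\big(2SA\bar T\ln(e/\delta)\big)^{C}.\tag{1}$$
The absolute constant $C$ is chosen so that each of the finitely many polynomials in the proofs is at most $1/\theta$, and $\iota$ exceeds each absolute constant in the proofs.

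## 3 Layered Reduction with Random Stopping

Our variance bound needs stationary policies, so we cannot attach a time index to each state. We use logarithmically many layers instead.

**Definition 1** (after Chen et al., 2022). Let $\Lambda=\lceil\log_2K\rceil$ and $B=2D$. The MDP $\tilde M$ has states $(\mathcal S\times[\Lambda])\cup\{s_f\}$ and starts at $(s_0,1)$.

- Action $a$ at $(s,j)$ costs $c_k(s,a)$ and draws $s'$ as in $M$. If $s'=g$, the episode ends. Otherwise the next state is $(s',j+1)$ with probability $1/(2\bar T)$, and $(s',j)$ with the remaining probability. Here $(s',\Lambda+1)$ means $s_f$.
- The state $s_f$ has one action, of cost $1$. It leads to $g$ with probability $1/B$ and otherwise stays at $s_f$.

This MDP has $X=S\Lambda+1$ states and $d=SA\Lambda+1$ pairs. In the upper bound, $P$, states and pairs now refer to $\tilde M$.

Put $\tau(s,j)=2\bar T(\Lambda-j+1)+B$, $\tau(s_f)=B$, and $H=\max\tau$. Call a substochastic matrix $P'$ *admissible* if $(P'\tau)(s,a)\le\tau(s)-1$ for all pairs. The true $P$ is admissible, as is any nonnegative matrix below an admissible one. Under an admissible matrix, the rows of $G$ sum to at most $H$ for every policy.

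**The reduction.** Let $L=\lceil H\ln K\rceil$. The learner executes a policy together with stopping probabilities $\sigma(s)$.

> **Algorithm 1: RUN$(\pi,\sigma)$**
>
> Let $s_1$ be the initial state. For $i=1,\dots,L$:
> 1. With probability $\sigma(s_i)$, leave the loop.
> 2. Play $a_i\sim\pi(\cdot|s_i)$ and observe $s_{i+1}$.
> 3. If $s_{i+1}=g$, return the trajectory and $\omega=\prod_{j\le i}(1-\sigma(s_j))^{-1}$.
>
> After the loop, return the partial trajectory and $\omega=0$.

Layer changes and steps at $s_f$ are simulated, and all other steps are played in $M$. If the real episode is unfinished when RUN returns, the learner finishes it with Bernstein-SSP (Cohen et al., 2020). One copy of that algorithm is kept across episodes and is fed unit costs.

Let $Y_k$ be the cost paid in $M$ during RUN in episode $k$, plus $B$ if Bernstein-SSP is called.

**Lemma 1.** *With probability at least $1-\delta/2$, the learner's total cost is at most $\sum_kY_k+\tilde O(D^{3/2}S^2A)$. Moreover, if $T_\star\le T$ and $T_{\max}\le\bar T$, there is a vector $u\ge1/(dK)$ such that*
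$$\bar u=\mathbf e+\mathbf 1/K+uP,\qquad\|u\|_1\le2T,\qquad\sum_k\langle u,c_k\rangle\le\sum_kJ^{\pi^\star}_k(s_0)+B+XH.$$

**What revisits provide.** The next lemma makes the observation in the introduction precise. Its second inequality is due to Chen et al. (2021).

**Lemma 2.** *Let $N(s,a)$ count the visits of a complete trajectory of a stationary policy $\pi$. For $\eta,\kappa>0$, put*
$$\rho(s,a)=\Big(\frac1\eta+\frac{\pi(a|s)}\kappa\Big)^{-1}.\tag{2}$$
*Then, for every $f\ge0$,*
$$\mathbb E\langle\rho N^2,f\rangle\le\eta\langle q,f\rangle+2\kappa\langle\bar q,Gf\rangle.$$
*If also $f\le1$, then $\mathbb E\langle N,f\rangle^2\le2\langle\bar q,Gf\rangle$.*

The quantity $\langle\bar q,Gf\rangle$ is the one that grows with the hitting time. It is multiplied only by $\kappa$, for which our regularizer pays $\tilde O(S/\kappa)$, with no factor $A$.

## 4 Adversarial Costs with Bandit Feedback

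We use online mirror descent. The learning rates and the target regret are
$$\eta=\frac1B\sqrt{\frac dK},\qquad\kappa=\sqrt{\frac X{BTK}},\qquad\mathcal R=B\sqrt{dK}+\sqrt{XBTK}.$$
Each of $d/\eta$, $\eta B^2K$, $X/\kappa$ and $\kappa BTK$ is at most $\mathcal R$.

**Decision set.** For each pair, count the transitions observed during RUN. A *phase* ends after an episode in which some count reaches $\max\{1,2n\}$, where $n$ is its value at the start of the phase. Let $n_k(s,a)$ be the count at the start of the phase containing episode $k$. Let $\hat P_n(\cdot|s,a)$ be the empirical distribution of the first $n$ transitions from $(s,a)$. Define
$$\underline P_k(s'|s,a)=\max_{1\le n\le n_k(s,a)}\frac{\big(\hat P_n(s'|s,a)-\frac{2\iota}{\epsilon n}\big)_+}{1+\epsilon},\qquad w_k(s,a)=\min\Big\{1,\frac{6\iota}{\epsilon\,n_k(s,a)}\Big\},$$
with values $0$ and $1$, respectively, when $n_k(s,a)=0$. Note that $\underline P_k$ is nondecreasing in $k$.

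The confidence set $\mathcal P_k$ consists of the admissible $P'$ with
$$\underline P_k(s'|s,a)\le P'(s'|s,a)\le(1+3\epsilon)\underline P_k(s'|s,a)+w_k(s,a).$$
The decision set $\Omega_k$ consists of the points $z=(x,y)$, with $x$ indexed by pairs and $y$ by states, such that for some $P'\in\mathcal P_k$,
$$x\ge\tfrac1{dK},\qquad\|x\|_1\le2T,\qquad\bar x=\mathbf e+\mathbf 1/K+xP',\qquad y=\bar x-\mathbf e-x\underline P_k.$$
Thus $y$ is the inflow that $\underline P_k$ does not account for. The constraints are linear in $x$, $y$ and the products $x(s,a)P'(s'|s,a)$, so $\Omega_k$ is a polytope. All coordinates lie in $[1/(dK),2T]$. If $\Omega_k$ is ever empty, the learner uses Bernstein-SSP from then on.

**Regularizer.** With $p=1-1/\iota$, let
$$\psi(x,y)=-\frac1\eta\Big(\sum_{s,a}\ln x(s,a)+\sum_s\ln y(s)\Big)-\frac{6\iota}\kappa\sum_s\ln\sum_ax(s,a)^p.$$
At a point $z=(x,y)$, give each $x$-coordinate the rate (2) for the policy $\pi(a|s)=x(s,a)/\bar x(s)$. Give each $y$-coordinate the rate $\eta$. Denote these rates by $\rho_j$.

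**Lemma 3.** *Let $h(t)=\min\{|t-1|,(t-1)^2\}$. For positive $z,z'$, the Bregman divergence satisfies*
$$D_\psi(z',z)\ge\sum_j\frac{h(z_j'/z_j)}{4\rho_j}.$$
*Consequently, if $z_j\ell_j\ge-1/(4\rho_j)$ for all $j$, then*
$$\langle z-z',\ell\rangle-D_\psi(z',z)\le\sum_j\rho_j(z_j\ell_j)^2.$$

**Estimators.** The iterate $z_k=(x_k,y_k)$ determines a policy $\pi_k$ and rates $\rho_k(s,a)$. Let $G_k,q_k$ be the visit matrix and occupancy measure of $\pi_k$ under $P$. Let $\underline G_k,\underline q_k$ be their computable counterparts under $\underline P_k$.

The learner keeps a moving average $m_k$ of the costs and sets
$$v_k=\underline G_km_k,\qquad\sigma_k(s)=\iota^2\big(\kappa+\eta\,(v_k(s)-B)_+\big).\tag{3}$$
From the trajectory, its visit counts $N_k$ and its weight $\omega_k$, it computes
$$U_k=\omega_kN_k(c_k-m_k),\qquad Z_k(s,a)=\omega_k\!\!\sum_{i:(s_i,a_i)=(s,a)}\!\!\big(v_k(s_{i+1})-(\underline P_kv_k)(s,a)\big).\tag{4}$$
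Only bandit feedback is needed for this.

**Bonus.** Every pair and every state sets a *record* in episode 1. Later, a pair sets a record when $x_k(s,a)$ is at most half its value at that pair's previous record. Records of states are defined in the same way using $\bar x_k(s)$.

An episode is *special* if it ends a phase or contains a record. Let $\chi_k=1$ if episode $k$ or $k-1$ is special or $k=K$, and let $\chi_k=0$ otherwise. Put
$$\Delta_k=\epsilon^2+\langle\underline q_k,w_k\rangle,\qquad r_k(s,a)=\frac{\mathbb I\{(s,a)\text{ sets a record}\}}{16\eta}+\frac{\pi_k(a|s)\,\mathbb I\{s\text{ sets a record}\}}{16\kappa},$$
$$b_k=320\iota\,\rho_k(U_k^2+Z_k^2)+r_k+\theta^{-4}(\Delta_k+\chi_k).\tag{5}$$

> **Algorithm 2: Two-level mirror descent with random stopping**
>
> Initialize $m_1=0$ and $z_1=\arg\min_{\Omega_1}\psi$. For $k=1,\dots,K$:
> 1. Compute $\pi_k$ and (3). Execute RUN$(\pi_k,\sigma_k)$ and finish the episode.
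> 2. Update the counts. Compute (4) and (5).
> 3. Define $\ell_k$ as $m_k+(U_k+Z_k-b_k)/x_k$ on the $x$-coordinates and $-v_k$ on the $y$-coordinates.
> 4. Set $z_{k+1}=\arg\min_{z\in\Omega_{k+1}}\langle z,\ell_k\rangle+D_\psi(z,z_k)$.
> 5. Set $m_{k+1}=m_k+\theta^3U_k/(x_k+\theta)$.

Step 4 is a convex program of polynomial size.

**Analysis.** The next three lemmas hold on an event of probability at least $1-\delta/2$, specified in Appendix B. Write
$$\mu_k=(P-\underline P_k)v_k,\qquad V_k=G_kc_k,\qquad C_k=\langle q_k,c_k\rangle.$$
First, the accumulated estimates are optimistic in every coordinate.

**Lemma 4.** *For every pair, $\sum_k\ell_k(s,a)\le\sum_k\big(c_k(s,a)+\mu_k(s,a)\big)$.*

For a comparator that follows the true transition, the loss on the $y$-coordinates cancels the term $\mu_k$.

Next, the relevant second moments are controlled by a single quantity:
$$\Sigma=\sum_k(\kappa W_k+\eta F_k),\qquad W_k=\langle\bar q_k,V_k\rangle,\qquad F_k=\langle\bar q_k,(v_k-B)_+^2\rangle.$$

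**Lemma 5.**
$$\sum_k\mathbb E_k\Big[\langle\rho_k,U_k^2+Z_k^2\rangle+\kappa\langle\mathbf 1,U_k\rangle^2+\eta\langle\mathbf 1,Z_k\rangle^2\Big]=O\Big(\Sigma+\mathcal R+\eta\sum_kC_k\Big).$$

We do not need to bound $\Sigma$. Stopping at $s$ replaces the cost-to-go $V_k(s)$ by $B$, and the rates in (3) are chosen so that these savings pay for it.

**Lemma 6.** $\ \sum_k\mathbb E_k[Y_k]\le\sum_kC_k-\iota^2\Sigma+O(\iota^2\mathcal R)$.

Combining these lemmas with the mirror descent inequality gives our main result.

**Theorem 1.** *Assume (1). Against any adaptive adversary, Algorithm 2 has the following guarantee with probability at least $1-\delta$: if $T_\star\le T$ and $T_{\max}\le\bar T$, then*
$$R_K=O\Big(\big(\sqrt{SDTK}+D\sqrt{SAK}\big)\ln^{5/2}\frac K\delta\Big).$$

When $K<K_0$, the learner can use Bernstein-SSP in every episode. The bound therefore holds for all $K$ after adding a polynomial in $S$, $A$, $\bar T$ and $\ln(1/\delta)$.

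## 5 Lower Bound with a Stochastically Oblivious Adversary

Say that the learner has *state feedback* if, after each episode, it sees the costs of all actions at every state it visited. This additional information does not improve the rate.

**Theorem 2.** *Let $S,A\ge3$, $T\ge D\ge3$ and $K\ge S(A+T)$. For every learner with state feedback, there is an instance with at most $S$ states, at most $A$ actions per state, diameter at most $D$, $T_{\max}\le T$, and i.i.d. cost functions, on which*
$$\mathbb E[R_K]=\Omega\big(\sqrt{SDTK}+D\sqrt{SAK}\big).$$

The first term adapts the self-loop construction of Chen et al. (2021) to state feedback. The second is the lower bound of Cohen et al. (2020). Together, the two theorems determine the minimax regret for large $K$, up to logarithms. It is the same for bandit and state feedback, and the same for adaptive and stochastically oblivious adversaries.

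## References

- A. Beygelzimer, J. Langford, L. Li, L. Reyzin, R. Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS 2011.
- L. Chen, H. Luo. Finding the stochastic shortest path with low regret: the adversarial cost and unknown transition case. ICML 2021.
- L. Chen, H. Luo, A. Rosenberg. Policy optimization for stochastic shortest path. COLT 2022.
- L. Chen, H. Luo, C.-Y. Wei. Minimax regret for stochastic shortest path with adversarial costs and known transition. COLT 2021.
- A. Cohen, Y. Efroni, Y. Mansour, A. Rosenberg. Minimax regret for stochastic shortest path. NeurIPS 2021.
- A. Cohen, H. Kaplan, Y. Mansour, A. Rosenberg. Near-optimal regret bounds for stochastic shortest path. ICML 2020.
- L. Erez, T. Koren. Best-of-all-worlds bounds for online learning with feedback graphs. arXiv:2107.09572, 2021.
- E. Johnson, A. Rumi, C. Pike-Burke, P. Rebeschini. Stochastic shortest path with sparse adversarial costs. NeurIPS 2025.
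- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS 2020.
- M. Li, T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- A. Rosenberg, Y. Mansour. Stochastic shortest path with adversarially changing costs. IJCAI 2021.
- J. Tarbouriech, R. Zhou, S. Du, M. Pirotta, M. Valko, A. Lazaric. Stochastic shortest path: minimax, parameter-free and towards horizon-free regret. NeurIPS 2021.
- C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT 2018.
- M. Zhang. B²OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
- J. Zimmert, T. Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. COLT 2022.

## A Omitted details for Section 3

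### A.1 Proof of Lemma 1

We use the following guarantee from Chen and Luo (2021, proof of Lemma 1). Suppose Bernstein-SSP is fed unit costs and called $n\le K$ times, from arbitrary states. With probability at least $1-\delta/2$, it takes at most $2Dn+O(D^{3/2}S^2A\ln^2(KDSA/\delta))$ steps in total. Since costs are at most $1$, the first claim follows.

For the second claim, play $\pi^\star$ in every layer. From any state, it leaves its layer before reaching $g$ with probability at most $T_{\max}/(2\bar T)\le1/2$. It therefore reaches $s_f$ with probability at most $1/K$. Its expected length and cost in $\tilde M$ exceed those in $M$ by at most $B/K$.

Let $u$ be its occupancy measure, plus $1/K$ times the sum over all starting states of the occupancy measure of the uniform policy. The added vector has entries at least $1/(dK)$ and total mass at most $XH/K$. The claims follow because $K\ge B+XH$. ∎

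### A.2 Proof of Lemma 2

After a visit to $(s,a)$, the expected number of later visits to $s$ is at most $G(s,s)$. Each of them uses $a$ with probability $\pi(a|s)$. Hence
$$\mathbb E[N(s,a)^2]\le q(s,a)\big(1+2\pi(a|s)G(s,s)\big).$$
Since $\rho\le\eta$ and $\rho(s,a)\pi(a|s)\le\kappa$,
$$\mathbb E\langle\rho N^2,f\rangle\le\eta\langle q,f\rangle+2\kappa\sum_s\bar q(s)\,G(s,s)\sum_a\pi(a|s)f(s,a).$$
The first claim follows from $G(s,s)\sum_a\pi(a|s)f(s,a)\le(Gf)(s)$.

For the second, write $f_i=f(s_i,a_i)\in[0,1]$ and take expectations in $(\sum_if_i)^2\le2\sum_i\sum_{j\ge i}f_j$. ∎

## B Omitted details for Section 4

**The good event.** We apply Bernstein's inequality and Lemma 11 at most $K^2$ times in total, each with failure probability $e^{-\iota}$. The good event is that all these applications succeed. It has probability at least $1-\delta/2$ and does not involve $\pi^\star$.

If some $\Omega_k$ is empty, all martingale increments from then on are set to zero. The bounds on increments used below require only that $\underline P_k$ be admissible, which holds whenever $\Omega_k\neq\emptyset$.

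**Basic bounds.** We have $0\le v_k\le H$ and $\sigma_k\preceq K^{-1/2}$. The probability of not stopping along any $L$ steps is therefore at least $1/2$.

Imagine drawing a complete trajectory of $\pi_k$, of length $I$ and with counts $N_k$, and then tossing the stopping coins. Conditionally on the trajectory,
$$\omega_k\le2\,\mathbb I\{I\le L\},\qquad\mathbb E[\omega_k]=\mathbb I\{I\le L\},\qquad\mathbb E[\omega_k^2]\le2.\tag{6}$$
Thus $|U_k|,|Z_k|\preceq1$. Also $\theta^3\omega_kN_k/(x_k+\theta)\le2L\theta^2\le1$. Each entry of $m_{k+1}$ is then a convex combination of the corresponding entries of $m_k$ and $c_k$, so
$$m_k\in[0,1]^d,\qquad|m_{k+1}-m_k|\preceq\theta^2.$$

Admissibility gives $P_{\pi_k}\tau\le(1-1/H)\tau$, so $\Pr(I>n)\le He^{-n/H}$. Hence $\mathbb E_k[I^2]\preceq1$ and $\mathbb E_k[I\,\mathbb I\{I>L\}]\preceq1/K$. By (6),
$$|\mathbb E_kU_k-q_k(c_k-m_k)|+|\mathbb E_kZ_k-q_k\mu_k|\preceq1/K.\tag{7}$$

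Finally, each pair or state sets $O(\iota)$ records, and there are $O(d\iota)$ phases. Hence $\sum_k\chi_k\preceq1$.

### B.1 Proof of Lemma 3

Suppose $\varphi(1)=\varphi'(1)=0$ and $\varphi''(t)\ge\min\{1,t^{-2}\}$. We claim that $\varphi\ge h/4$. For $t\le1$, we have $\varphi(t)\ge(t-1)^2/2$. For $t\ge1$, we have
$$\varphi(t)\ge t-1-\ln t\ge(1-\ln2)h(t).$$
The last inequality holds on $[1,2]$ because $(t-1-\ln t)/(t-1)^2$ is decreasing, and beyond $2$ by convexity.

Taking $\varphi(t)=t-1-\ln t$ shows that the log-barrier contributes at least $h(z_j'/z_j)/(4\eta)$ in each coordinate.

Now fix a state, and write $Q(x)=\sum_ax_a^p$ and $t_a=x_a'/x_a$. Since $-\ln t\ge1-t$,
$$D_{-\iota\ln Q}(x',x)\ge\iota\,\frac{Q(x)-Q(x')+\langle\nabla Q(x),x'-x\rangle}{Q(x)}=\sum_a\frac{x_a^p}{Q(x)}\cdot\frac{1+p(t_a-1)-t_a^p}{1-p}.$$
The last fraction has second derivative $pt_a^{p-2}$, so by the claim it is at least $p\,h(t_a)/4$. Moreover,
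$$\frac{x_a^p}{Q(x)}=\frac{\pi(a|s)^p}{\sum_{a'}\pi(a'|s)^p}\ge\frac{\pi(a|s)}{d^{1-p}}\ge\frac{\pi(a|s)}e.$$
Since $6p/e\ge1$, the first statement follows.

For the second statement, put $\beta=z_j\ell_j$. The expression $(1-t)\beta-h(t)/(4\rho_j)$ is at most $\rho_j\beta^2$ for $0<t\le2$, by completing the square. It is nonpositive for $t\ge2$, because $\beta\ge-1/(4\rho_j)$. ∎

### B.2 Omitted details for transition estimation

**Lemma 7.** *Let $Q=P'_\pi$ for an admissible $P'$, and let $G=(I-Q)^{-1}$. Then $G^2\le XH\,G$. If nonnegative row vectors satisfy $f\le f_0+(1+t)fQ$ with $0\le tXH\le1/2$, then $f\le(1+2tXH)f_0G$.*

*Proof.* We have $G(s,s')=\Pr_s(\text{hit }s')\,G(s',s')$ and $\Pr_s(\text{hit }s')\,G(s',s'')\le G(s,s'')$. Hence $G(s,s')G(s',s'')\le H\,G(s,s'')$. Summing over $s'$ gives the first claim.

For the second, multiply $f(I-Q)\le f_0+tfQ$ by $G$ to get $f\le f_0G+tfG$. Iterating and using the first claim gives $f\le\sum_{n\ge0}(tXH)^nf_0G$. ∎

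**Lemma 8.** *On the good event, $P\in\mathcal P_k$ and $\Omega_k\ne\emptyset$ for all $k\le K+1$, and $\sum_k\Delta_k\preceq K^{1/3}$. Moreover,*
$$\langle q_k,w_k\rangle\preceq\Delta_k,\qquad y_k\preceq\epsilon\bar q_k+\Delta_k,\qquad0\le\mu_k\preceq\epsilon+w_k.$$
*Put $y_k'=x_k(P-\underline P_k)$ and*
$$\alpha_k^+(s,a)=\pi_k(a|s)(y_kG_k)(s),\qquad\alpha_k^-(s,a)=\pi_k(a|s)(y_k'G_k)(s).$$
*Then $x_k-q_k=\alpha_k^+-\alpha_k^-$ and $0\le\alpha_k^\pm\preceq\epsilon q_k+\Delta_k$.*

*Proof.* **Confidence sets.** For every entry and every $n\le KL$, Bernstein's inequality gives
$$|\hat P_n-P|\le\sqrt{2P\iota/n}+\iota/n\le\epsilon P+\frac{2\iota}{\epsilon n}.$$
Hence $\underline P_k\le P$ and $(1-\epsilon)P\le(1+\epsilon)\underline P_k+4\iota/(\epsilon n_k)$. Since $\epsilon\le1/3$, this gives $P\in\mathcal P_k$, and with it the bound on $\mu_k$. The construction in Lemma 1, applied to the fastest policy, gives a point of $\Omega_k$.

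**The sum of $\Delta_k$.** Let $N_k^o\le L$ count the transitions observed in episode $k$. Since $\underline q_k\le q_k$ and $\mathbb E_kN_k^o\ge\frac12\mathbb E_k[N_k\mathbb I\{I\le L\}]$, we have
$$\Delta_k\preceq\epsilon^2+\mathbb E_k\langle N_k^o,w_k\rangle.$$
Fix a pair, and let $n_k'$ be its count before episode $k$. Then $n_k'\le2n_k$ and $n_{k+1}'\le(1+L)\max\{1,n_k'\}$. Therefore
$$\sum_kN_k^ow_k\preceq\frac1\epsilon\sum_k\frac{n_{k+1}'-n_k'}{\max\{1,n_{k+1}'\}}\preceq\frac1\epsilon.$$
Lemma 11(b) now gives $\sum_k\Delta_k\preceq K\epsilon^2+1/\epsilon\preceq K^{1/3}$.

**A coarse comparison.** Drop the index $k$, and let $f$ be either $x$ or $q$. Then $\bar f=\mathbf e+t\mathbf 1+fP'$ for some $t\in\{0,1/K\}$ and $P'\in\mathcal P$.

Let $q''$ be the occupancy measure of $\pi$ under $P''=\min\{P',(1+3\epsilon)\underline P\}$. Lemma 7 gives $q''\le2\underline q$. Also,
$$\bar f-\bar q''=\big(t\mathbf 1+q''(P'-P'')\big)(I-P'_\pi)^{-1}.$$
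This vector is nonnegative and has mass at most $HX(1/K+2\langle\underline q,w\rangle)\preceq\Delta$. It follows that $f\preceq\underline q+\Delta$ and $\langle f,w\rangle\preceq\Delta$.

**The finer comparison.** Both $y=\mathbf 1/K+x(P'-\underline P)$ and $y'=x(P-\underline P)$ are nonnegative. Since $x\underline P\le\bar x$, both are at most
$$1/K+3\epsilon\bar x+\langle x,w\rangle\preceq\epsilon\bar q+\Delta.$$
The identity $\bar x=\mathbf e+y-y'+xP$ gives $\bar x-\bar q=(y-y')G$. Lemma 7 gives $\bar qG\le XH\bar q$, so $yG$ and $y'G$ are both $\preceq\epsilon\bar q+\Delta$. Multiplying by $\pi(a|s)$ finishes the proof. ∎

In particular,
$$\sum_k\big(\|x_k-q_k\|_1+\|y_k\|_1+\langle q_k,\epsilon+w_k\rangle\big)\preceq K^{2/3}.\tag{8}$$

**Lemma 9.** *On the good event, suppose episode $k$ is not special. Then $|f_{k+1}-f_k|\preceq\epsilon f_k$ entrywise for each $f\in\{x,y,\pi,G,\underline G,q,\alpha^+,\alpha^-\}$.*

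*Proof.* Here $\underline P_{k+1}=\underline P_k$, $\Omega_{k+1}=\Omega_k$ and $r_k=0$. In particular $\|z_k\ell_k\|_1\preceq\theta^{-4}$. Since $z_k$ is feasible in the update,
$$D_\psi(z_{k+1},z_k)\le\langle z_k-z_{k+1},\ell_k\rangle.$$
Put $t=\max_j|z_{k+1,j}/z_{k,j}-1|$. Lemma 3 gives $\min\{t,t^2\}\le4\eta t\|z_k\ell_k\|_1$. Thus $\min\{1,t\}\preceq K^{-5/12}=\epsilon\theta^4$, and (1) gives $t\le\epsilon$.

This proves the claim for $x$, $y$ and $y'$. It also shows that $\pi_k$ and $\pi_{k+1}$ are within a factor $1+3\epsilon$ of each other. Applying Lemma 7 to each row, in both directions, proves the claim for $G$ and $\underline G$. The remaining quantities are sums of products of these nonnegative ones. ∎

### B.3 Proof of Lemma 4

Fix a pair and omit it from the notation. For the analysis only, define
$$\phi_k=\min\Big\{1,\frac{x_k-q_k}{q_k+\epsilon}\Big\}\in[-1,1],\qquad\zeta_k=(1+\phi_k)U_k+Z_k.$$
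The number $\phi_k$ is determined before episode $k$. We decompose
$$\ell_k=\Big(m_k+\frac{\mathbb E_k\zeta_k}{x_k}\Big)-\frac{\phi_kU_k}{x_k}+\frac{\zeta_k-\mathbb E_k\zeta_k}{x_k}-\frac{b_k}{x_k}.\tag{9}$$
Lemma 8 and $\Delta_k\ge\epsilon^2$ give
$$\frac{\alpha_k^\pm}{q_k+\epsilon}\preceq\frac{\Delta_k}\epsilon,\qquad\text{and hence}\qquad\epsilon|\phi_k|\preceq\Delta_k.\tag{10}$$

**First term.** We claim that $|x_k-(1+\phi_k)q_k|\preceq\Delta_k$. If $\phi_k<1$, the left side equals $\epsilon|\phi_k|$. If $\phi_k=1$, then Lemma 8 gives, for some polynomial factor $\mathsf p\le1/\epsilon$,
$$0\le x_k-2q_k\le\mathsf p(\epsilon q_k+\Delta_k)-q_k\le\mathsf p\Delta_k.$$
Also $|x_k-q_k|\mu_k\preceq(\epsilon q_k+\Delta_k)(\epsilon+w_k)\preceq\Delta_k$. Together with (7), these bounds yield
$$\Big|m_k+\frac{\mathbb E_k\zeta_k}{x_k}-c_k-\mu_k\Big|\preceq\frac{\Delta_k}{x_k}.\tag{11}$$

**Second term.** Put $\beta_k=\phi_k(1+\theta/x_k)$. The update of $m_k$ gives
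$$\phi_kU_k/x_k=\theta^{-3}\beta_k(m_{k+1}-m_k).$$
We always have $|\beta_k|\preceq1/x_k$. If $k$ is not special, Lemma 9 and (10) give $|\phi_{k+1}-\phi_k|\preceq\Delta_k$, and hence
$$|\beta_{k+1}-\beta_k|\preceq(\Delta_k+\epsilon|\phi_k|)/x_k\preceq\Delta_k/x_k.$$
If $k$ is special, we use $|\beta_{k+1}-\beta_k|\le|\beta_k|+|\beta_{k+1}|$. Since $m_k\in[0,1]$, summation by parts gives
$$\Big|\sum_k\frac{\phi_kU_k}{x_k}\Big|\le\theta^{-3}\Big(|\beta_1|+|\beta_K|+\sum_{k<K}|\beta_{k+1}-\beta_k|\Big)\preceq\theta^{-3}\sum_k\frac{\Delta_k+\chi_k}{x_k}.\tag{12}$$

**Third term.** The numbers $64\iota\rho_kx_k$ lie in $[K^{-2},1]$. For each power of two $\nu\in[K^{-2}/2,1]$, apply Lemma 11(d) to $\zeta_k$ with
$$t_k=(\nu/x_k)\,\mathbb I\{\nu\le64\iota\rho_kx_k\}.$$
This is allowed because $|t_k\zeta_k|\preceq K^{-1/2}$.

Now choose $\nu$ with $32\iota\min_k\rho_kx_k<\nu\le64\iota\min_k\rho_kx_k$. All the indicators then equal one. Dividing by $\nu$ gives
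$$\sum_k\frac{\zeta_k-\mathbb E_k\zeta_k}{x_k}\le\sum_k\frac{64\iota\rho_k\zeta_k^2}{x_k}+\frac1{32}\max_k\frac1{\rho_kx_k}.$$
Here $\zeta_k^2\le5(U_k^2+Z_k^2)$ and
$$\frac1{\rho_kx_k}=\frac1{\eta\,x_k(s,a)}+\frac1{\kappa\,\bar x_k(s)}.$$
Both $x_k(s,a)$ and $\bar x_k(s)$ are at least half their values at their latest records. Therefore
$$\sum_k\frac{\zeta_k-\mathbb E_k\zeta_k}{x_k}\le\sum_k\frac{320\iota\rho_k(U_k^2+Z_k^2)+r_k}{x_k}.\tag{13}$$

Sum (9) over $k$. The first two parts of the bonus (5) cancel (13). By (1), the last part dominates (11) and (12). ∎

### B.4 The moving average

The vector $m_k$ need not be close to $c_k$ in any episode. The next lemma shows that it can still replace $c_k$ in the three sums we need.

**Lemma 10.** *On the good event, each of the following sums has absolute value at most $K$:*
$$\sum_k\langle q_k,c_k-m_k\rangle,\qquad\sum_k\langle\bar q_k,G_k(c_k-m_k)\rangle,\qquad\sum_k\big\langle\bar q_k(v_k-B)_+,\underline G_k(c_k-m_k)\big\rangle.$$

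*Proof.* Each sum has the form $\sum_k\langle f_k,c_k-m_k\rangle$ with $f_k=\nabla\Phi_k(m_k)$, where $\Phi_k(m)$ is, respectively,
$$\langle q_k,m\rangle,\qquad\langle\bar q_k,G_km\rangle,\qquad\tfrac12\langle\bar q_k,(\underline G_km-B)_+^2\rangle.$$
On $[0,1]^d$, these functions, their gradients and the Lipschitz constants of their gradients are all $\preceq1$. Since $\bar q_k\underline G_k\le\bar q_kG_k\le XH\bar q_k$, we also have $0\le f_k\preceq q_k$.

Lemma 9 gives $|\Phi_{k+1}-\Phi_k|\preceq\epsilon+\chi_k$ uniformly on $[0,1]^d$. Telescoping yields
$$\Big|\sum_k\big(\Phi_k(m_{k+1})-\Phi_k(m_k)\big)\Big|\preceq K\epsilon\le K\theta^4.$$
Since $|m_{k+1}-m_k|\preceq\theta^2$, each summand differs from $\langle f_k,m_{k+1}-m_k\rangle$ by $\preceq\theta^4$. Dividing by $\theta^3$ gives
$$\Big|\sum_k\Big\langle f_k,\frac{U_k}{x_k+\theta}\Big\rangle\Big|\preceq K\theta.$$
By Lemma 11(c) and (7), replacing $U_k$ with $q_k(c_k-m_k)$ changes this sum by $\preceq\sqrt K/\theta\le K\theta$.

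It remains to remove the factor $q_k/(x_k+\theta)$. Entrywise,
$$f_k\Big|1-\frac{q_k}{x_k+\theta}\Big|\preceq\frac{q_k(\theta+|x_k-q_k|)}{x_k+\theta}\preceq\theta+\frac{|x_k-q_k|}\theta.$$
By (8), these errors sum to $\preceq K\theta$. Each sum in the lemma is thus $\preceq K\theta$ in absolute value, and so at most $K$ by (1). ∎

### B.5 Proof of Lemma 5

**Cost terms.** By (6), Lemma 2 and $(c_k-m_k)^2\le|c_k-m_k|\le c_k+m_k$,
$$\mathbb E_k\big[\langle\rho_k,U_k^2\rangle+\kappa\langle\mathbf 1,U_k\rangle^2\big]\le2\eta\langle q_k,c_k+m_k\rangle+8\kappa\langle\bar q_k,G_k(c_k+m_k)\rangle.$$
By Lemma 10, the sum over $k$ is $O(\eta\sum_kC_k+\kappa\sum_kW_k+\mathcal R)$.

**Transition terms.** Drop the index $k$. For a function $f$ on states, let
$$\mathbb V(f)=\langle q,\,Pf^2-(Pf)^2\rangle$$
be the expected sum of its one-step conditional variances.

Each summand of $Z$ is the martingale difference $v(s_{i+1})-(Pv)(s_i,a_i)$ plus $\mu(s_i,a_i)$. The martingale differences are orthogonal, and there are at most $L$ summands when $\omega\ne0$. By (6), both $\mathbb E\langle\mathbf 1,Z^2\rangle$ and $\mathbb E\langle\mathbf 1,Z\rangle^2$ are therefore at most $4\mathbb V(v)$ plus an error $\preceq\langle q,\epsilon+w\rangle$.

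Write $v=f+(v-B)_+$ with $f=\min\{v,B\}$. Since $qP\le\bar q$,
$$\mathbb V(v)\le2\mathbb V(f)+2F.$$
Because $m\ge0$, we have $\underline P_\pi v\le v$, and so $0\le\underline P_\pi f\le f\le B$. Using $qP\le\bar q$, Jensen's inequality and $P\ge\underline P$,
$$\begin{aligned}\mathbb V(f)&\le\langle\bar q,\,f^2-(\underline P_\pi f)^2\rangle\\&\le2B\langle\bar q,\,f-\underline P_\pi f\rangle\\&=2Bf(s_0)+2B\langle q,(P-\underline P)f\rangle.\end{aligned}$$
This is at most $2B^2$ plus an error $\preceq\langle q,\epsilon+w\rangle$.

Multiply by $\eta$, use $\rho\le\eta$, and sum over $k$. By (8), the errors total $\preceq K^{1/6}$. The other terms total $O(\eta B^2K+\eta\sum_kF_k)$. ∎

### B.6 Proof of Lemma 6

Drop the index $k$, and first ignore the cutoff at $L$ steps. Let $j$ be the first step at which a stopping coin succeeds. Since $V(s_f)=B$, the charge $B$ for entering $s_f$ equals the cost-to-go there, whether or not a coin succeeds afterwards. By the Markov property, the expected charge is
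$$C-\mathbb E\big[(V(s_j)-B)\mathbb I\{j\le I\}\big]=C-\mathbb E\sum_{i\le I}\sigma(s_i)(V(s_i)-B)\prod_{i'<i}(1-\sigma(s_{i'})).$$
Replacing the products by $1$ changes this by at most $H\|\sigma\|_\infty^2\mathbb E[I^2]\preceq1/K$. Restoring the cutoff adds at most $B\Pr(I>L)\preceq1/K$. Hence
$$\sum_k\mathbb E_kY_k\le\sum_kC_k-\sum_k\langle\bar q_k\sigma_k,V_k-B\rangle+\mathcal R.$$

We bound the two parts of $\sigma_k$ separately. By (8), $\sum_k\|q_k\|_1\le3TK$, so
$$\sum_k\langle\bar q_k,V_k-B\rangle\ge\sum_kW_k-3BTK.$$
Also $V_k\ge\underline G_kc_k=v_k+\underline G_k(c_k-m_k)$. Lemma 10 then gives
$$\sum_k\langle\bar q_k(v_k-B)_+,V_k-B\rangle\ge\sum_kF_k-K.$$
Multiply these inequalities by $\iota^2\kappa$ and $\iota^2\eta$, respectively, and add them. ∎

### B.7 Proof of Theorem 1

We work on the good event and the event of Lemma 1, and assume $T_\star\le T$ and $T_{\max}\le\bar T$. By (1), any term $\preceq K^{5/12}$ is at most $\mathcal R$.

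**Step 1: the comparator.** Take $u$ from Lemma 1 and put
$$y_k^\star=\mathbf 1/K+u(P-\underline P_k),\qquad z_k^\star=(u,y_k^\star)\in\Omega_k.$$
Since $\langle y_k^\star,v_k\rangle\ge\langle u,\mu_k\rangle$, Lemma 4 gives $\sum_k\langle z_k^\star,\ell_k\rangle\le\sum_k\langle u,c_k\rangle$.

The vector $y_k^\star$ is nonincreasing in $k$. This has two consequences:
$$\sum_k\langle z_{k+1}^\star-z_k^\star,\ell_k\rangle\le H\|y_1^\star\|_1\le2HT,$$
$$D_\psi(z_{k+1}^\star,z_k)-D_\psi(z_k^\star,z_k)\le\psi(z_{k+1}^\star)-\psi(z_k^\star).$$
The second uses that $\nabla\psi(z_k)$ is negative on the $y$-coordinates.

**Step 2: mirror descent.** We have $r_k\le1/(16\rho_k)$, $b_k-r_k\preceq\theta^{-4}$ and $\rho_k\le\eta\preceq K^{-1/2}$. Hence
$$b_k\le\frac1{8\rho_k},\qquad|U_k|+|Z_k|\le\frac1{8\rho_k},\qquad y_kv_k\le\frac1{4\eta}.$$
So Lemma 3 applies to $\ell_k$. Together with the optimality condition for $z_{k+1}$, it gives
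$$\langle z_k-z_{k+1}^\star,\ell_k\rangle\le D_\psi(z_{k+1}^\star,z_k)-D_\psi(z_{k+1}^\star,z_{k+1})+\sum_j\rho_{k,j}(z_{k,j}\ell_{k,j})^2.$$
The choice of $z_1$ gives $D_\psi(z_1^\star,z_1)\le\psi(z_1^\star)-\psi(z_1)$. By Step 1, the divergence terms therefore sum to at most $\psi(z_{K+1}^\star)-\psi(z_1)$. All coordinates lie in $[1/(dK),2T]$, so this is $O(d\iota/\eta+X\iota^2/\kappa)$. We obtain
$$\sum_k\langle z_k,\ell_k\rangle\le\sum_k\langle u,c_k\rangle+O(\iota^2\mathcal R)+\sum_{k,j}\rho_{k,j}(z_{k,j}\ell_{k,j})^2.\tag{14}$$

**Step 3: evaluating both sides.** The Bellman equation for $v_k$ gives
$$\langle x_k,m_k\rangle=\langle\bar x_k-x_k\underline P_k,v_k\rangle=v_k(s_0)+\langle y_k,v_k\rangle.$$
Thus $\langle z_k,\ell_k\rangle=\hat C_k-\|b_k\|_1$, where
$$\hat C_k=v_k(s_0)+\langle\mathbf 1,U_k+Z_k\rangle.$$
The same equation gives $\langle q_k,m_k\rangle=v_k(s_0)+\langle q_k,\mu_k\rangle$. By (7),
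$$|\mathbb E_k\hat C_k-C_k|\preceq1/K.\tag{15}$$

Write $\Xi=\sum_k\langle\rho_k,U_k^2+Z_k^2\rangle$. Counting records and using Lemma 8,
$$\sum_k\|b_k\|_1\le320\iota\,\Xi+O(\iota\mathcal R).$$
Since $\rho_k(s,a)x_k(s,a)\le\kappa\bar x_k(s)\le2\kappa T$ and $4\rho_kb_k\le1$,
$$\sum_j\rho_{k,j}(z_{k,j}\ell_{k,j})^2\le8\kappa T\langle x_k,m_k\rangle+4\langle\rho_k,U_k^2+Z_k^2\rangle+\|b_k\|_1+\eta\|y_kv_k\|_2^2.$$
By (8), the last term sums to $\preceq K^{1/6}$. So does the error from replacing $x_k$ by $q_k$ in the first term. Substituting into (14) gives
$$\sum_k\hat C_k\le\sum_k\langle u,c_k\rangle+O(\iota^2\mathcal R+\iota\,\Xi)+8\kappa T\sum_k\langle q_k,m_k\rangle.\tag{16}$$

**Step 4: a coarse bound.** Every term on the right of (16) except the first is $\preceq\sqrt K$. By (15) and Lemma 11(c), also $\sum_k(C_k-\hat C_k)\preceq\sqrt K$. Lemma 1 then gives $\sum_kC_k-DK\preceq\sqrt K$. Using (1) and Lemma 10,
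$$\sum_kC_k\le BK,\qquad\sum_k\langle q_k,m_k\rangle\le2BK.$$
The last term of (16) is therefore $O(\mathcal R)$, and the bound in Lemma 5 is $O(\Sigma+\mathcal R)$.

**Step 5: cancellation.** Lemmas 5 and 11(b) give $\Xi=O(\Sigma+\mathcal R)$. Apply Lemma 11(a) to $-\langle\mathbf 1,U_k\rangle$ with $t=\kappa$, and to $-\langle\mathbf 1,Z_k\rangle$ with $t=\eta$. Together with (15) and Lemma 5, this gives $\sum_k(C_k-\hat C_k)\le O(\Sigma+\iota\mathcal R)$. So (16) becomes
$$\sum_kC_k\le\sum_k\langle u,c_k\rangle+O(\iota\Sigma+\iota^2\mathcal R).\tag{17}$$

The charge $Y_k$ has two parts. The cost paid during RUN is at most $L$, and by Lemma 2 its conditional second moment is at most $2W_k$. The other part is $0$ or $B$. Applying Lemma 11(a) with $t=\kappa$ to the first part and Lemma 11(c) to the second gives
$$\sum_k(Y_k-\mathbb E_kY_k)\le O(\Sigma+\iota\mathcal R).$$
Combining this with Lemma 6 and (17),
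$$\sum_kY_k\le\sum_k\langle u,c_k\rangle+\big(O(\iota)-\iota^2\big)\Sigma+O(\iota^2\mathcal R).$$
The coefficient of $\Sigma$ is nonpositive by (1). Lemma 1 now gives $R_K=O(\iota^2\mathcal R)$. The theorem follows from $B=2D$, $X=O(S\ln K)$ and $d=O(SA\ln K)$. ∎

## C Omitted details for Section 5

*Proof of Theorem 2.* It suffices to prove the two terms separately.

**The first term.** Put
$$n=S-1,\qquad t=T-1,\qquad t_0=D-1,\qquad p=\frac{t_0}{2t},\qquad\gamma=\sqrt{\frac{pn}{12K}}.$$
Then $p\le1/2$, and $K\ge ST$ implies $\gamma\le p/2$.

The initial state has one action, of cost zero, which leads to a uniformly random state $i\in[n]$. State $i$ has three actions, each of which either reaches $g$ or stays at $i$.

- The fast action costs $1$ and reaches $g$ with probability $1/t_0$.
- Two slow actions reach $g$ with probability $1/t$. Their costs are independent Bernoulli variables, drawn once per episode. The good one has mean $p-\gamma$ and the other has mean $p$.

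The good actions are chosen independently and uniformly before learning starts. The diameter is $D$, and every policy has expected hitting time at most $T$.

Within an episode, the learner's actions are independent of that episode's costs, so we may compute with mean costs. The optimal cost from $i$ is $t(p-\gamma)\le t_0/2$. The bad slow action has Bellman gap $\gamma$, and the fast action has gap at least $1/2$.

The expected number of plays of an action equals the expected number of episodes it ends, divided by its probability of reaching $g$. Since $t_0/2\ge t\gamma$, the expected regret against the policy of good actions is at least $t\gamma$ times the expected number of episodes not ended by a good action.

Swapping the good action at $i$ changes the law of the history before any episode by a KL divergence of at most
$$\frac Kn\big(\mathrm{kl}(p,p-\gamma)+\mathrm{kl}(p-\gamma,p)\big)\le\frac Kn\cdot\frac{6\gamma^2}p=\frac12.$$
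By Pinsker's inequality, the total variation distance is at most $1/2$. Given that history and that the episode enters $i$, the law of its last action does not depend on which action is good. Averaged over the good actions, each episode is therefore ended by a good action with probability at most $3/4$.

The best policy in hindsight does at least as well as the policy of good actions. So, for some choice of good actions,
$$\mathbb E[R_K]\ge\frac{t\gamma K}4\ge\frac1{20}\sqrt{(S-1)(D-1)(T-1)K}.$$

**The second term.** If $A<16$, the first term already dominates up to a constant. Otherwise we use the lower bound of Cohen et al. (2020). For $S'\ge2$, $A\ge16$, $B_\star\ge2$ and $K\ge S'A$, every learner has expected regret $\Omega(B_\star\sqrt{S'AK})$ on some instance with $S'$ states, $A$ actions, unit costs and optimal cost-to-go at most $B_\star$.

Take $S'=S-1$ and $B_\star=D-1$, which leaves room for a fixed initial state. With unit costs, cost feedback carries no information, and $T_{\max}$ equals the diameter. ∎

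In both families, every step after the first ends the episode with probability $\Omega(1/T)$. The total cost therefore has second moment $O(T^2K^2)$. By the Cauchy–Schwarz inequality, a regret bound that holds with probability $1-K^{-2}$ also holds in expectation, up to an additive $O(T)$. For large $K$, Theorem 2 thus applies to high-probability guarantees such as Theorem 1.

## D Concentration inequalities

**Lemma 11.** *Let $\xi_k$ be determined by the end of episode $k$, with $|\xi_k|\le R$. Each of the following holds with probability at least $1-e^{-\iota}$.*

*(a) For fixed $0<t\le1/(2R)$: $\ \sum_k(\xi_k-\mathbb E_k\xi_k)\le t\sum_k\mathbb E_k\xi_k^2+\iota/t$.*

*(b) If $\xi_k\ge0$: $\ \sum_k\mathbb E_k\xi_k\le2\sum_k\xi_k+4R\iota$. The same holds with the two sums exchanged.*

*(c) $\sum_k(\xi_k-\mathbb E_k\xi_k)\le3R\iota\sqrt K$.*

*(d) If $t_k\ge0$ is determined before episode $k$ and $|t_k\xi_k|\le1/2$: $\ \sum_kt_k(\xi_k-\mathbb E_k\xi_k)\le\sum_kt_k^2\xi_k^2+\iota$.*

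*Proof.* Part (a) is the form of Freedman's inequality in Beygelzimer et al. (2011). Part (b) follows by applying it to $\pm\xi_k$ with $t=1/(2R)$. Part (c) follows with $t=1/(2R\sqrt K)$.

For (d), the inequality $e^{x-x^2}\le1+x$ for $|x|\le1/2$ gives
$$\mathbb E_ke^{t_k\xi_k-t_k^2\xi_k^2}\le e^{t_k\mathbb E_k\xi_k}.$$
Apply Markov's inequality to the resulting nonnegative supermartingale. ∎
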